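# Fast Exact Complete-data k-nearest-neighbor Search with Logarithmically Many Random Projections

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that $O((4/3)^p\log(n/\epsilon))$ random projections suffice to find, with probability $1-\epsilon$ and in quasi-linear time, the exact k-nearest-neighbors of all $n$ points of an arbitrary dataset in $\mathbf R^p$. No distribution and no gap between distances is assumed. For data on a $d$-dimensional manifold, $(4/3)^p$ can be replaced by $1.38^d$. For a uniform sample from a convex body, any base above $2/\sqrt3$ suffices. For a sample from a doubling measure of dimension $d$, any base above $e^{1/(2e)}$ suffices, with exponent $d$. These last two bases are optimal among methods that sort the points by keys chosen independently of the data.

*Keywords*: high dimensionality, intrinsic dimension, k-nearest-neighbor graph, locality-sensitive hashing, sphere packing.

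## 1. Introduction

Let $\mathcal D=\{x_1,\dots,x_n\}\subset\mathbf R^p$ consist of distinct points, and let $1\le k<n$. For $x\in\mathcal D$, write $r_k(x)$ for the $k$-th smallest Euclidean distance from $x$ to the other points. Write k-NN$(x)$ for $k$ points realizing the $k$ smallest distances, with ties broken arbitrarily. We want to find k-NN$(x)$ for all $x\in\mathcal D$, with a total probability of error of at most $\epsilon\in(0,1)$. Throughout, $B(x,r)$ is a closed ball and $L=\log(n/\epsilon)$.

Murua and Wicker (2020) approach this problem by sorting the data along $m$ random lines. They give two bounds on $m$. In their Theorem 2.3, each comparison on a line is assumed to be correct with probability $1/2+\delta$, and a majority vote over $O(\delta^{-2}L)$ lines recovers all neighbors. The vote examines all pairs of points, and $\delta$ can be arbitrarily small. Their Theorem 2.5 concerns the fast method, which examines only a window of about $2k$ points around each point on each line. For uniform data in the unit ball, their window width $z$ has order $k/n$ and their neighbor radius $r$ has order $(k/n)^{1/p}$. The number of lines required by their proof then has order

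$$\frac rz\,L\asymp (n/k)^{1-1/p}L .\tag{1}$$

The guaranteed running time is therefore close to quadratic.

We reach the same conclusion with a number of projections that depends on $n$ only through $L$, and in time nearly linear in $nk$. The method still projects, sorts, and checks true distances. The difference is that several projections are combined into one sorting key. We obtain a bound for all datasets, and further bounds under either of the following conditions.

**Definition 1.1.** *Let $d\ge1$ be an integer. A set is $\eta$-flat of dimension $d$ if there is a $d$-dimensional linear subspace $V$ such that $\operatorname{dist}(x-y,V)\le\eta\|x-y\|$ for all $x,y$ in the set. The dataset has $(K,d)$-growth if*

$$|\mathcal D\cap B(x,t\,r_k(x))|\le Kk\,t^d\qquad\text{for all }x\in\mathcal D,\ t\ge1 .$$

For every $\eta>0$, a compact $C^1$ submanifold of dimension $d$ is a finite union of $\eta$-flat sets, because it is locally the graph of a function with small derivative. Table 1 lists our bounds. In each case, $O(\beta^dL)$ projections and an expected $O(\beta^dKnk(p+\log n)L^2)$ operations suffice for every $\beta>\beta_0$.

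| Case | Data | $\beta_0$ |
|---|---|---|
| (a) | arbitrary, with $d=p$ and $K=1$ | $(1-1.746/4)^{-1/2}<4/3$ |
| (b) | covered by $K$ sets that are $\eta$-flat of dimension $d$, with $\eta=\eta(\beta)$ | $e^{1.746/(2e)}<1.38$ |
| (c) | $(K,d)$-growth, with $d=p$ | $2/\sqrt3<1.155$ |
| (d) | $(K,d)$-growth, with any $p$ | $e^{1/(2e)}<1.202$ |

Table 1: The base of the exponential factor in the number of projections and in the running time.

Several exact methods are known. For fixed $p$, the algorithms of Clarkson (1983), Vaidya (1989), and Callahan and Kosaraju (1995) are quasi-linear. The best dependence on $p$ that we know of for such algorithms is $2^{O(p)}$, with an unspecified constant (see Williams 2018). Williams also proves that, under the Orthogonal Vectors Conjecture, the problem needs time $n^{2-o(1)}$ when $p/\log n\to\infty$. An exponential factor is thus to be expected, and its base is the quantity to improve. Case (a) brings the base below $4/3$.

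For intrinsic dimension $d$, the costs in Karger and Ruhl (2002) and in Beygelzimer, Kakade, and Langford (2006) involve powers of the expansion constant $2^d$. The projection trees of Dasgupta and Sinha (2013) have a guarantee with a factor $O(dk)^d$. The sorted projections of Li and Malik (2016, 2017) have one with a factor $(n/k)^{1-1/d}$. For the complete-data problem, case (d) replaces these factors by $1.202^d$. Without control of the density, the all-nearest-neighbors bound of Clarkson (1999) depends on the ratio of the largest to the smallest distance. In general doubling metrics the exact problem can take quadratic time (Har-Peled and Mendel 2006). Case (b) involves neither the density nor that ratio.

The result closest to case (c) is that of Becker, Ducas, Gama, and Laarhoven (2016) for uniform points on a sphere. Their cost formula has base $2/\sqrt3$ in the limit of dense data, and Kirshanova and Laarhoven (2021) prove their filters optimal by rearrangement. This constant is therefore not new. Case (c) establishes it for exact neighbors under a deterministic condition, for all $n$ and $p$. Our main contributions are cases (a), (b) and (d), and the optimality of the base in (d).

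We use several known tools. The keys are the ball partitions of Andoni and Indyk (2006). Limiting the number of scales by a coarse hierarchy follows Har-Peled (2001). The final search is that of Hjaltason and Samet (1999), and we charge its cost to the clusters visited, as Vaidya (1989) does. Spherical codes were used to bound running times by Micciancio and Voulgaris (2010). One of our lower bounds adapts the rearrangement argument just mentioned. The other uses the log-convexity argument of O'Donnell, Wu, and Zhou (2014).

Section 2 describes the method and proves the upper and lower bounds. Section 3 applies them to dimension estimation, and Section 4 discusses what remains open. Two geometric calculations are left to the Appendix.

## 2. Method

Windows on single lines cannot give a bound for arbitrary data. Take the origin together with the points $(1,j\zeta)$, $|j|\le k$, in the plane. The nearest neighbor of the origin is $(1,0)$. If a direction $(a_1,a_2)$ satisfies $0<k\zeta|a_2|<|a_1|$, then $k$ points project strictly between these two. A normal direction fails this condition with probability at most $k\zeta$. Windows of $k$ points on each side therefore succeed with probability at most $mk\zeta$, and $\zeta>0$ is arbitrary.

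We use one line to select the relevant scales, and the other projections to find close pairs at each scale. Arithmetic operations, comparisons, elementary functions, integer parts, and uniform or normal draws each count as one operation. Fix

$$0<\eta\le10^{-4},\qquad \kappa\in\{1,\ 1.746\},\qquad \lambda=\frac{\kappa}{(1-5\eta)^2}<1.75,\qquad J=\lceil1/\eta\rceil .$$

Implied constants may depend on $\eta$, but not on $n,k,p,d,K$ or $\epsilon$.

**The line.** Draw $a\sim\mathrm N(0,I_p)$. Put $\alpha=\epsilon/(2n^3)$, $\Lambda=\alpha^{-2}$ and $\varphi(x)=a'x/\alpha$. The absolute value of a standard normal variable lies outside $[\alpha,1/\alpha]$ with probability at most $2\alpha$. Hence, with probability at least $1-\epsilon/(2n)$,

$$\|x-y\|\le|\varphi(x)-\varphi(y)|\le\Lambda\|x-y\|\qquad\text{for all }x,y\in\mathcal D.\tag{2}$$

Sort the data by $\varphi$. A *gap* is a difference between consecutive values, and a *run* is a set of consecutive points. The *leader* $z(R)$ of a run $R$ is its first point, and its *width* is $\delta(R)=\max_R\varphi-\min_R\varphi$. Starting from $\mathcal D$ and repeatedly splitting at a largest gap gives a binary tree of $2n-1$ runs.

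The *scales* are the numbers $r=(1+\eta)^j$, $j\in\mathbf Z$. The *clusters* at scale $r$ are the runs obtained by cutting every gap larger than $\eta r/n$. They are nodes of the tree and have width at most $\eta r$. A cluster is *active* if it borders a gap in $(\eta r/n,\Lambda r]$. Under (2), every run has diameter at most its width, and an inactive cluster is at distance greater than $r$ from all other data.

**The keys.** Let $\omega$ be the volume of a ball of diameter one in $\mathbf R^b$, and let $T=\lceil1/\omega\rceil$. Draw independent uniform shifts $U_1,\dots,U_T\in[0,1)^b$. The *label* of $y\in\mathbf R^b$ is the pair $(i,c)$, with $c\in\mathbf Z^b$ and $i$ as small as possible, such that $\|y-U_i-c\|<1/2$. If there is no such pair, $y$ has no label.

We use two kinds of keys. For both, $b=\lceil\sqrt{q_0}\,\rceil$ and $q=b^2$, and $G$ is a $q\times p$ matrix of independent standard normal variables.

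- *Orthogonal keys*, for $d=p$. Put $q_0=d+2$ and $w=\lambda/4$. Let $A=\sqrt{wb}\,Q$, where $Q$ is obtained by Gram–Schmidt orthonormalization of the columns of $G$. Define $h(s)=(1-ws)_+$.
- *Normal keys*, for any $d$. Put $q_0=J(d+2)$ and $w=\lambda/\{e(J-1)\}$. Let $A=\sqrt{w/b}\,G$. Define $h(s)=(1+ws)^{-J}$.

To compute the *key* of $x$ at scale $r$, divide $Ax/r$ into $b$ blocks of $b$ coordinates and list their labels. Each block has its own independent shifts. If some block has no label, $x$ has no key. Two points *collide* if both have keys and the keys are equal. One key function uses $q=O(d)$ one-dimensional projections.

### 2.1. Preliminary results

For arbitrary data, our guarantee is the following.

**Theorem 2.1.** *For every $\mathcal D\subset\mathbf R^p$, Algorithm 1 returns* k-NN$(x)$ *for all $x\in\mathcal D$, with probability at least $1-\epsilon$, using*

$$m=O\big((4/3)^p\log(n/\epsilon)\big)$$

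*random projections and an expected $O\big((4/3)^p\,nk\log^3(n/\epsilon)\big)$ operations. The implied constants are absolute.*

We deduce it from Theorem 2.7, whose proof also fixes the parameters.

---

**Algorithm 1** Exact k-nearest-neighbors of all points

**Require:** $\mathcal D$, $k$, and a number $M$ of key functions **(Preprocessing)**

1. Draw $\varphi$, sort the data, and build the tree of runs.
2. Draw $M$ independent key functions. Mark every point as *pending*.

**For** each scale $r$ that has an active cluster, in increasing order **(Finding close pairs)**

3. Let $X_r$ be the set of pending points in active clusters. Let $Z_r$ be the set of leaders of active clusters.
4. For each key function, sort $X_r\cup Z_r$ by key. Compute the true distance of every colliding pair $(x,z)\in X_r\times Z_r$, and retain the pair if $\|x-z\|\le r$.
5. For $x\in X_r$, consider the clusters whose leaders are retained with $x$. If those with leaders in $B(x,(1-2\eta)r)$ contain at least $k+1$ points in all, mark $x$ as *settled* and store all the clusters considered.

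**For** each settled point $x$ **(Finding the neighbors)**

6. Put its stored clusters in a queue. The priority of a run $R$ is $\|x-z(R)\|-\delta(R)$.
7. Remove a run of smallest priority. Report it if it is a single point, and otherwise insert its two children. Repeat until $k+1$ points have been reported. Return those other than $x$.

---

The next two lemmas are proved in the Appendix.

**Lemma 2.2.** *Two points of $\mathbf R^b$ at distance $\ell$ have a common label with probability at most $(1-\ell^2)_+^{b/2}$. If $\ell^2\le1/2$, this probability is at least $(1-\ell^2)^{b/2}/(16b)$. Also, $T\le b^{b/2}+1$.*

**Lemma 2.3.** *Let $P(d,\sigma)$ be the largest number of points, at mutual distances at least one, in a ball of radius $\sqrt\sigma$ in $\mathbf R^d$. With $\kappa=1.746$ and an absolute constant $C$,*

$$P(d,\sigma)\le\begin{cases}C(1-\kappa\sigma/4)^{-d/2},&0\le\sigma\le1,\\ Cd^{5/2}(\kappa\sigma)^{d/2},&\sigma\ge1.\end{cases}$$

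Put $\beta_\eta=\{1-(1+\eta)w\}^{-1/2}$ for orthogonal keys, and $\beta_\eta=\{1-(1+\eta)w\}^{-J/2}$ for normal keys. As $\eta\to0$,

$$\beta_\eta\to(1-\kappa/4)^{-1/2}\quad\text{and}\quad\beta_\eta\to e^{\kappa/(2e)},\quad\text{respectively.}\tag{3}$$

**Proposition 1.** *Let $\|x-z\|^2=sr^2$. At scale $r$, the points $x$ and $z$ collide with probability at most $h(s)^{d/2+1}$. If $s\le1$, they collide with probability at least*

$$\pi_0=\beta_\eta^{-d}\exp\{-C_\eta\sqrt d\,\log(2d)\},$$

*where $C_\eta$ depends only on $\eta$.*

*Proof.* Let $\ell_1,\dots,\ell_b$ be the lengths of the blocks of $A(x-z)/r$. Let $\xi_1,\dots,\xi_b$ be independent $\chi^2_b$ variables. Jointly in $j$, the $\ell_j^2$ are distributed as $wsb\,\xi_j/\sum_i\xi_i$ for orthogonal keys, and as $ws\,\xi_j/b$ for normal keys.

Given $A$, Lemma 2.2 bounds the collision probability by $\prod_j(1-\ell_j^2)_+^{b/2}$. For orthogonal keys, the inequality of arithmetic and geometric means bounds this product by $(1-ws)_+^{q/2}$. For normal keys, its expectation is at most

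$$\mathrm E\exp\Big(-\frac{ws}2\sum_j\xi_j\Big)=(1+ws)^{-q/2}.$$

Since $q\ge q_0$, the upper bound follows in both cases.

Let $s\le1$, and consider the event that $\ell_j^2\le(1+\eta)w$ for all $j$. Its probability is smallest at $s=1$. There it is positive for each $b$, and it tends to one as $b\to\infty$, by the exponential concentration of $\xi_j/b$ and a union bound. It is therefore at least a constant $c_\eta>0$. As $(1+\eta)w<1/2$, Lemma 2.2 gives a collision probability of at least

$$c_\eta(16b)^{-b}\{1-(1+\eta)w\}^{q/2}.$$

To finish, use $b=O(\sqrt d)$ and $q=q_0+O(\sqrt d)$. □

The function $h$ is chosen so that its decay cancels the growth in Lemma 2.3.

**Lemma 2.4.** *For both kinds of keys,*

$$h(s)\le1-\lambda s/4\quad(0\le s\le1),\qquad \lambda s\,h(s)\le1\quad(s\ge0).\tag{4}$$

*If a measure $\nu$ on $[0,\infty)$ satisfies $\nu([0,s])\le\Gamma h(s)^{-d/2}$ whenever $h(s)>0$, then*

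$$\int h^{d/2+1}\,d\nu\le(d/2+1)\Gamma.$$

*Proof.* For orthogonal keys, (4) follows from $y(1-y/4)\le1$. For normal keys, $w\le1/(J-1)$. So for $s\le1$,

$$J\log(1+ws)\ge Jws/(1+w)\ge\lambda s/e.$$

By convexity and a check at the endpoints, $e^{-y/e}\le1-y/4$ on $[0,2]$. This gives the first inequality. The minimum of $(1+y)^J/y$ over $y>0$ is $(J-1)\{J/(J-1)\}^J\ge e(J-1)$, which gives the second.

For $0<y<1$, the hypothesis on $\nu$ implies $\nu\{h>y\}\le\Gamma y^{-d/2}$. Multiply by $(d/2+1)y^{d/2}$ and integrate over $y$. □

The *ideal execution* of Algorithm 1 is the one in which step 4 retains every pair of $X_r\times Z_r$ at distance at most $r$. It depends on $\varphi$ but not on the keys.

**Lemma 2.5.** *Always, $\sum_r|Z_r|=O(nL)$. Under (2), the ideal execution has the following properties.*

1. *Every $x\in X_r$ satisfies $r_k(x)>(1-4\eta)r$, and $|X_r|\le k|Z_r|$.*
2. *Every point is settled, and its returned neighbors are correct.*
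3. *Every run $R$ removed from the queue of $x$ satisfies*

$$\delta(R)\le2\eta\,r_k(x),\qquad\|x-z(R)\|\le r_k(x)+\delta(R).\tag{5}$$

*Proof.* A gap belongs to $(\eta r/n,\Lambda r]$ for $O(L)$ scales, and it borders two clusters. This gives the first assertion.

Imagine that all scales are processed, with nothing done when no cluster is active. We show by induction that a point still pending after scale $r$ satisfies

$$r_k(x)>(1-3\eta)r.\tag{6}$$

This is clear when $r$ is below the smallest interpoint distance. Let $x$ be pending at the start of scale $r$. The previous scale gives

$$r_k(x)>(1-3\eta)r/(1+\eta)\ge(1-4\eta)r.$$

The cluster of $x$ has diameter at most $\eta r<r_k(x)$, so it has at most $k$ points. If it is inactive, all other points are farther than $r$ from $x$, and (6) holds. If it is active, then so is every cluster meeting $B(x,r)$. Each data point in $B(x,(1-3\eta)r)$ then belongs to a cluster counted in step 5. If $x$ remains pending, there are at most $k$ such points, including $x$. This proves (6), and with it property 1.

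Since (6) fails for large $r$, each $x$ is settled at some scale $r$. Step 5 then gives $r_k(x)\le(1-\eta)r$. Each data point in $B(x,r_k(x))$ is therefore in an active cluster whose leader is within $r$ of $x$, and this cluster is stored.

The priority of a run is a lower bound on the distance from $x$ to any of its points, and it is exact for single points. Points are thus reported in order of distance, which proves property 2. Until the search stops, some queued run contains a point of $B(x,r_k(x))$. So every removed run has priority at most $r_k(x)$. Its width is at most $\eta r\le2\eta r_k(x)$. This proves (5). □

A single point may visit many runs in step 7. The next lemma shows that a single run is visited by few points, however different their values of $r_k$ are.

**Lemma 2.6.** *Suppose that $\mathcal D$ is covered by $K$ sets that are $\eta$-flat of dimension $d$. For each run $R$, at most $O(Kk\,1.33^d)$ points $x\in\mathcal D$ satisfy (5).*

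*Proof.* Write $z=z(R)$ and $\delta=\delta(R)$. Let $S$ be the set of data points in one flat set that satisfy (5). Order $S$ by increasing distance from $z$. Give each $x$ a color not used by any earlier point at distance less than $r_k(x)$ from it. There are at most $k-1$ such points, so $k$ colors suffice.

Let $y$ precede $x$ in one color class. Put $u=\|x-z\|\ge v=\|y-z\|$. By (5),

$$\|x-y\|\ge r_k(x)\ge\max\{u-\delta,\ \delta/(2\eta)\}.$$

Hence the class has at most one point in $B(z,\delta/(5\eta))$. This is also true when $\delta=0$. Discard that point. For the remaining pairs, the cosine of the angle at $z$ is at most

$$\frac{u^2+v^2-(u-\delta)^2}{2uv}\le\frac v{2u}+\frac\delta v\le\frac12+5\eta .$$

The unit vectors $e_x=(x-z)/\|x-z\|$ thus have squared mutual distances at least $1-10\eta$.

Let $V$ be the subspace of the flat set, let $x_0$ be the first point of $S$, and put $V_1=V+\mathbf R(x_0-z)$. Then

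$$\operatorname{dist}(x-z,V_1)\le\eta\|x-x_0\|\le2\eta\|x-z\|.$$

The projections of the $e_x$ on $V_1$ lie in its unit ball, and their squared mutual distances are at least $1-10\eta-16\eta^2\ge1-11\eta$. Therefore

$$|S|\le k\big\{1+P\big(d+1,(1-11\eta)^{-1}\big)\big\}.$$

The result follows from Lemma 2.3, since $\{1.746/(1-11\eta)\}^{1/2}<1.323$. □

### 2.2. A bound for the number of projections

We take $\kappa=1.746$ in cases (a) and (b) of Table 1, and $\kappa=1$ in cases (c) and (d). The keys are orthogonal in cases (a) and (c), and normal in cases (b) and (d). The limits in (3) are then the values $\beta_0$ of the table.

**Theorem 2.7.** *Fix a case of Table 1 and a number $\beta>\beta_0$. There are $\eta>0$ and $C$, depending only on $\beta$ and the case, such that Algorithm 1, with*

$$m\le C\beta^d\log(n/\epsilon)\tag{7}$$

*random projections, has the following properties.*

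1. *For every dataset, it returns* k-NN$(x)$ *for all $x\in\mathcal D$ with probability at least $1-\epsilon$.*
2. *If the data satisfy the condition of that case, the expected number of operations is at most*

$$C\beta^dK\,nk\,(p+\log n)\log^2(n/\epsilon).\tag{8}$$

*The algorithm needs neither $K$ nor the flat sets.*

*Proof.* By (3), we can choose $\eta$ with $\beta_\eta<\beta$. Take $M=\lceil C_1L/\pi_0\rceil$ for a large constant $C_1$. Then $m=1+qM$ satisfies (7).

*Probability of error.* Condition on a line satisfying (2). The ideal execution retains at most $n\sum_r|Z_r|=O(n^2L)$ triples $(r,x,z)$. By Proposition 1, all $M$ key functions miss a given triple with probability at most $e^{-M\pi_0}$. For large $C_1$, the probability that any triple is missed is at most $\epsilon/(2n)$. If none is missed, induction on the scales shows that the actual and ideal executions agree. By Lemma 2.5, the output is therefore correct outside an event of total probability at most $\epsilon/n$.

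*Number of collisions.* Keep the line fixed. We claim that, for one key function, the expected number of colliding pairs in the ideal sets $X_r\times Z_r$, summed over $r$, is

$$O(d^{7/2}KnkL).\tag{9}$$

Consider cases (a) and (b). Case (a) has a single flat set, with $V=\mathbf R^p$. By Lemma 2.5, each point of $X_r$ has at most $k-1$ other data points within $(1-4\eta)r$. Greedy coloring divides the part of $X_r$ in each flat set into $k$ classes with mutual distances above $(1-4\eta)r$. After projection on $V$, these distances still exceed $(1-5\eta)r$. For each $z\in Z_r$, Lemma 2.3 and (4) now give

$$|X_r\cap B(z,\sqrt s\,r)|\le Kk\,P\Big(d,\frac s{(1-5\eta)^2}\Big)=O(d^{5/2}Kk)\,h(s)^{-d/2}.$$

By Proposition 1 and Lemma 2.4, $z$ has $O(d^{7/2}Kk)$ expected collisions. Summing over $z$ and $r$ proves (9).

In cases (c) and (d), divide $X_r$ into the set $X_r^+$ where $r_k(x)\ge2r$ and the remainder $X_r^-$. If $B(z,\sqrt s\,r)$ contains a point $x_0\in X_r^+$, then it is contained in $B(x_0,\sqrt s\,r_k(x_0))$. The growth condition and (4) give

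$$|X_r^+\cap B(z,\sqrt s\,r)|\le Kk\max(1,s)^{d/2}\le Kk\,h(s)^{-d/2}.$$

So each $z\in Z_r$ has $O(dKk)$ expected collisions with $X_r^+$. For $x\in X_r^-$, we have $r\le\sqrt\lambda\,r_k(x)$, and hence

$$|Z_r\cap B(x,\sqrt s\,r)|\le Kk\max(1,\lambda s)^{d/2}\le Kk\,h(s)^{-d/2}.$$

So $x$ has $O(dKk)$ expected collisions. A point belongs to $X_r^-$ only if $(1-4\eta)r<r_k(x)<2r$, which holds for $O(1)$ scales. This proves (9) again.

*Cost of steps 1–5.* The tree, and the list of gaps in $(\eta r/n,\Lambda r]$ for each scale, are found by sorting. Keep the cut gaps and the pending points in balanced search trees. Then $X_r$ and $Z_r$ are listed at a cost of $O(\log n)$ per element. In the ideal execution, their total size is $O(nkL)$.

Drawing a key function, or evaluating it at a point, costs $p\,e^{o(d)}$ operations, because $q=O(d)$ and $T=e^{o(d)}$. Sorting costs $O(q\log n)$ per point. Each collision costs $O(p+\log n)$, including the removal of repeated pairs. By (9), the expected total for the ideal sets is

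$$M\,e^{o(d)}KnkL\,(p+\log n).$$

This is within (8), since $\beta_\eta<\beta$.

*Cost of steps 6–7.* The initial insertions are paid for by the collisions. Each removal causes at most two further insertions and costs $O(p+\log n)$. In cases (a) and (b), Lemmas 2.5 and 2.6 bound the total number of removals by $(2n-1)\,O(Kk\,1.33^d)$. In cases (c) and (d), the stored clusters of a point $x$ settled at scale $r$ lie within distance $(1+\eta)r\le(1+6\eta)r_k(x)$ of it. They contain at most $Kk(1+6\eta)^d$ points, and at most twice as many runs of the tree. Both costs are within (8).

*The exceptional event.* Whatever the random draws, there are $O(nL)$ processed scales, with at most $n$ points and $n|Z_r|$ pairs at each. Each final search removes fewer than $2n$ runs. The cost is thus always at most a constant times $n$ times (8). The event of probability at most $\epsilon/n$ excluded above therefore changes only the constant in the expectation. □

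*Proof of Theorem 2.1.* Apply case (a) with $\beta=1.333$. The factor $p$ in (8) is absorbed by $\{4/(3\beta)\}^p$. □

### 2.3. k-NN of a random sample

Let $\mu$ be a probability measure on $\mathbf R^p$ such that, for every $x$ in its support,

$$\mu(B(x,tr))\le K_0\,t^d\mu(B(x,r))\qquad(r>0,\ t\ge1).\tag{10}$$

With $K_0=1$, this is the doubling condition of Dasgupta and Sinha (2013). The uniform distribution on a convex body satisfies it with $K_0=1$ and $d=p$, as one sees by contracting the body towards $x$.

**Corollary 2.8.** *Let $\mathcal D$ be an independent sample from a measure satisfying (10), and suppose that spheres centered in the support have measure zero. With probability at least $1-\epsilon$, the sample has $(K,d)$-growth with $Kk=O(K_0(k+L))$. For such a sample, Theorem 2.7 holds with $O(\beta^dL)$ projections and an expected*

$$O\big(\beta^dK_0\,n(k+L)(p+\log n)L^2\big)$$

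*operations. Here $\beta$ is any number above $e^{1/(2e)}$, or above $2/\sqrt3$ when $d=p$.*

*Proof.* Put $N=C_2(k+L)$ for a large absolute constant $C_2$. If $N\ge n-1$, the growth bound is trivial. Otherwise let $u=N/(n-1)$. Given $x_i$, the numbers $\mu(B(x_i,\|x_j-x_i\|))$, $j\ne i$, are independent and uniform on $[0,1]$. By Chernoff's bounds, at least $k$ of them are at most $u$, and for every integer $l\ge0$ at most $2^{l+1}N$ of them are at most $2^lu$, except with probability

$$e^{-N/8}+\sum_{l\ge0}e^{-2^lN/3}\le\epsilon/n .$$

On this event $\mu(B(x_i,r_k(x_i)))\le u$. By (10), the ball $B(x_i,t\,r_k(x_i))$ has measure at most $K_0t^du$, so it contains at most $1+4K_0t^dN$ data points. Take a union bound over $i$. □

For uniform data in a ball, the bound (1) is thus replaced by $O(1.155^pL)$.

We now show that neither base in Corollary 2.8 can be lowered by choosing better keys. An *oblivious scheme* is a sequence $H_1,\dots,H_M$ of measurable maps from subsets of $\mathbf R^p$ to a countable set. The maps may be random, mutually dependent, and tuned to $n$, $p$ and $d$, but they are independent of the data. Let $N_j$ be the expected number of other sample points that collide with $x_1$ under $H_j$. The *work per point* is

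$$W=\sum_{j=1}^M(1+N_j),$$

which counts one unit for each key and one for each collision. Call the scheme *successful* if, with probability at least $1/2$, the point $x_1$ collides with its nearest neighbor under some $H_j$.

**Theorem 2.9.** *(i) Let the sample be uniform in the unit ball of $\mathbf R^p$, $p\ge2$. For $n$ large enough in terms of $p$, every successful oblivious scheme has*

$$W\ge\frac{(2/\sqrt3)^p}{10p}.$$

*(ii) Let $d\ge2$ and $p\ge C_3d^3$, for a large absolute constant $C_3$. Let $x_i=Gy_i$, where the $y_i$ are independent and uniform on the unit sphere of $\mathbf R^{d+1}$. Here $G$ is a $p\times(d+1)$ standard normal matrix, independent of the $y_i$ and of the scheme. For $n$ large enough in terms of $d$, every successful oblivious scheme has*

$$W\ge e^{d/(2e)}/324 .$$

*With probability at least $0.99$ over $G$, the conditional law of $x_i$ satisfies (10) with $K_0=e$.*

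*Proof.* (i) Normalize volume so that the unit ball has volume one, and define $t$ by $(n-1)t^p=2$. The probability that $r_1(x_1)>t$ tends to $e^{-2}<1/4$. Let $\nu_j$ be the expected number of other points within $t$ of $x_1$ that collide with it under $H_j$. For large $n$, success implies $\sum_j\nu_j\ge1/4$.

Fix $H_j$. Let $S$ be the part of the unit ball on which it takes a given value, and write $\operatorname{vol}(S)=(Rt)^p$. The Riesz rearrangement inequality (Lieb and Loss 2001, Theorem 3.7) says that the volume of $\{(x,y)\in S^2:\|x-y\|\le t\}$ does not decrease when $S$ is replaced by a ball of the same volume. By the overlap bound (11) of the Appendix, this volume is at most

$$\operatorname{vol}(S)\,t^p\int_0^1pu^{p-1}\Big(1-\frac{u^2}{4R^2}\Big)_+^{p/2}du .$$

With $R_1=\max(R,1)$ and $0\le u\le1$, we have

$$u^2\Big(1-\frac{u^2}{4R_1^2}\Big)\le1-\frac1{4R_1^2}\le\frac34R_1^2 .$$

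The integral is therefore at most $p(3/4)^{(p-1)/2}(1+R^p)$. Multiply by $n-1$, sum over the sets $S$, and average over $H_j$. This gives

$$\nu_j\le p(3/4)^{(p-1)/2}(2+N_j).$$

Hence $W\ge(4/3)^{(p-1)/2}/(8p)$, which implies (i).

(ii) The distribution function of $\|y_1-y_2\|$ is

$$F(t)=c_d\int_0^tu^{d-1}(1-u^2/4)^{(d-2)/2}\,du,\qquad0\le t\le2 .$$

So $F(t)/t^d$ is nonincreasing and has a finite positive limit at zero. The singular values of $G$ lie within $\sqrt{d+1}+u$ of $\sqrt p$ with probability at least $1-2e^{-u^2/2}$ (Davidson and Szarek 2001, Theorem II.13). For large $C_3$, they lie within $\sqrt p/(3d)$ of $\sqrt p$ with probability at least $0.99$. Their ratios are then at most $1+1/d$, and (10) holds with $K_0=(1+1/d)^d\le e$.

Define $t_0,t_1,t_2$ by

$$(n-1)F(t_0)=1/8,\qquad(n-1)F(t_1)=3,\qquad t_2=(1+1/d)t_1 .$$

Then $(n-1)F(t_2)\le3e<9$, and all three numbers tend to zero as $n\to\infty$. Except with probability $1/8+e^{-3}+0.01<1/4$, the nearest neighbor $x_i$ of $x_1$ satisfies $t_0\le\|y_i-y_1\|\le t_2$.

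Given $y_1'y_2=\rho$, the vectors $x_1,x_2$ are standard normal with cross-covariance $\rho I_p$. Expand the indicator of each level set of $H_j$ in Hermite polynomials, sum over the level sets, and average over $H_j$. The collision probability takes the form

$$\Psi_j(\rho)=\sum_{l\ge0}c_{jl}\rho^l,\qquad c_{jl}\ge0,\quad\sum_lc_{jl}\le1 .$$

In particular, $\Psi_j$ is nondecreasing on $[0,1]$. Put $\rho_0=1-t_0^2/2$ and $\psi_j=\Psi_j(\rho_0)$. For large $n$, success implies

$$1/4\le(n-1)F(t_2)\sum_j\psi_j\le9\sum_j\psi_j.$$

Jensen's inequality gives $\Psi_j(\rho_0^e)\ge\psi_j^e$. Define $t_3$ by $1-t_3^2/2=\rho_0^e$. Then $t_3/t_0\to\sqrt e$, so for large $n$,

$$N_j\ge(n-1)F(t_3)\,\psi_j^e\ge e^{d/2}\psi_j^e/9 .$$

Apply $y\le1+y^e$ to $y=e^{d/(2e)}\psi_j$ to get $e^{d/(2e)}\psi_j\le1+9N_j$. Summing over $j$ gives $e^{d/(2e)}/36\le9W$. □

Both bases are attained within this class of schemes. Use $\lceil3/\pi_0\rceil$ of our key functions, with $\kappa=1$, at a single scale. In (i), take orthogonal keys, $d=p$ and $r=t$. In (ii), take normal keys and $r=\sqrt p\,t_2$. The nearest neighbor is within $r$ with probability at least $3/4$, so the scheme is successful. The expected number of other points within $\sqrt s\,r$ of $x_1$ is $O(s^{d/2})$. In (ii), this holds because $\|x_1-x_2\|$ is $\|y_1-y_2\|$ times an independent $\chi_p$ variable, and $\mathrm E\chi_p^{-d}=O(p^{-d/2})$. Proposition 1 and Lemma 2.4 give $N_j=O(d)$. Thus $W=O(\beta^d)$ for every $\beta>\beta_0$.

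## 3. Application

The dimension estimator of Farahmand, Szepesvari, and Audibert (2007) is computed from the ratios $r_k(x)/r_{\lceil k/2\rceil}(x)$. Murua and Wicker (2020) report that their approximate neighbors tend to lower its value. Theorem 2.7 supplies these ratios exactly.

In this application $d$ is unknown. This causes no difficulty, because part 1 of the theorem holds for every dataset. Run Algorithm 1 with normal keys for $d=1,\dots,p$, each copy with error probability $\epsilon/p$. Let the copies take turns performing one operation, and accept the first output. With probability at least $1-\epsilon$, all copies are correct. If the data satisfy (b) or (d) for some $d\le p$, the expected cost with the corresponding $\kappa$ is at most a constant times $p$ times (8), with $\epsilon/p$ in place of $\epsilon$. For arbitrary data on a fixed compact $C^1$ manifold, the estimator is therefore obtained without approximation error in time $nk$ times logarithmic factors.

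## 4. Conclusion

Combining projections into sorting keys removes both the gap assumption and the polynomial factor $(n/k)^{1-1/p}$ from the number of projections needed for the exact k-nearest-neighbor graph. What remains is an exponential factor in the dimension. Its base is below $4/3$ for arbitrary data, and for the two sampling models it is optimal among oblivious schemes.

The results concern asymptotic operation counts on real numbers. The constants are large, and we report no experiments. For fixed $p$, the classical algorithms have fewer logarithmic factors, so our gain over them lies in the dependence on the dimension. We do not know whether the bases in cases (a) and (b) are optimal, or whether keys adapted to the data can beat the bounds of Theorem 2.9.

## Appendix

*Proof of Lemma 2.2.* A ball of diameter one contains a cube of side $b^{-1/2}$, which gives the bound on $T$. Let $\omega I(\ell)$ be the volume of the intersection of two such balls whose centers are at distance $\ell$. For $\ell<1$, the intersection lies in a ball of diameter $\sqrt{1-\ell^2}$ around the midpoint. Hence

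$$I(\ell)\le(1-\ell^2)_+^{b/2}.\tag{11}$$

The intersection also contains two cones of height $(1-\ell)/2$ on a common $(b-1)$-dimensional ball of diameter $\sqrt{1-\ell^2}$. The volumes $v_b$ of unit balls satisfy $v_b\le2v_{b-1}$. Thus, for $\ell^2\le1/2$,

$$I(\ell)\ge\frac{2(1-\ell)v_{b-1}}{b\,v_b}(1-\ell^2)^{(b-1)/2}\ge\frac{(1-\ell^2)^{b/2}}{4b}.$$

One shift puts both points in the same ball with probability $\omega I(\ell)$. It covers at least one of them with a probability $\omega_1\in[\omega,2\omega]$. The labels agree exactly when the first shift that covers either point puts both in the same ball. This has probability

$$\omega I(\ell)\,\frac{1-(1-\omega_1)^T}{\omega_1},$$

which lies between $(1-e^{-1})I(\ell)/2\ge I(\ell)/4$ and $I(\ell)$. □

*Proof of Lemma 2.3.* We use two published results.

- Kabatiansky and Levenshtein (1978): for fixed $0<\theta<\pi/2$, a set of unit vectors in $\mathbf R^d$ with mutual angles at least $\theta$ has at most $S(\theta)^{d/2+o(d)}$ elements, where

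$$S(\theta)=\Big\{\frac{(1+a)^{1+a}}{a^a}\Big\}^2,\qquad a=\frac{1-\sin\theta}{2\sin\theta}.$$

- Rogers (1963): a ball of radius $t\ge1$ in $\mathbf R^d$ can be covered by $O(d^{5/2}t^d)$ unit balls, with an absolute constant. He treats $d\ge9$, and the volume bound $(2t+1)^d$ covers smaller $d$.

Lift a set counted by $P(d,\sigma)$ vertically to the hemisphere of radius $\sqrt\sigma$ in $\mathbf R^{d+1}$. Distances do not decrease, so the mutual angles are at least $\theta_\sigma$, where $\cos\theta_\sigma=1-1/(2\sigma)$. Direct evaluation gives the following strict bounds.

| Interval $[\sigma_-,\sigma_+]$ | $S(\theta_{\sigma_+})$ is less than | $(1-0.4365\,\sigma_-)^{-1}$ is greater than |
|---|---|---|
| $[0.98,1]$ | 1.745 | 1.747 |
| $[0.96,0.98]$ | 1.710 | 1.721 |
| $[0.93,0.96]$ | 1.675 | 1.683 |
| $[0.88,0.93]$ | 1.622 | 1.623 |
| $[0.80,0.88]$ | 1.535 | 1.536 |
| $[0.66,0.80]$ | 1.399 | 1.404 |
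| $[0.40,0.66]$ | 1.174 | 1.211 |

Since $\kappa/4=0.4365$, every $\sigma$ in one of these seven intervals satisfies

$$P(d,\sigma)\le P(d,\sigma_+)\le C(1-\kappa\sigma_-/4)^{-d/2}\le C(1-\kappa\sigma/4)^{-d/2}.$$

At $\sigma=0.4$, the lifted directions have mutual inner products at most $-1/4$. The squared norm of their sum is nonnegative, so there are at most five of them. This covers $\sigma\le0.4$.

Finally, the first row gives $P(d,1)\le C\kappa^{d/2}$. Covering a ball of radius $\sqrt\sigma\ge1$ by unit balls gives the second bound. □
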